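\documentclass[12pt,a4paper]{article}

\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{satz}{Theorem}[section]
\newtheorem{lem}[satz]{Lemma}
\newtheorem{cor}[satz]{Corollary}
\newtheorem{bem}[satz]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pv}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{On the Maximum of Products of Random Variables:\\ Necessary and Sufficient Conditions\\ for Mixed Norm Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(\xi_i)$ and $(\eta_j)$ be two independent infinite sequences of nonzero integrable random variables, with arbitrary distributions and arbitrary dependence within each sequence. We determine exactly when $\Ex\max_{i,j}\abs{a_{ij}\xi_i\eta_j}$ is equivalent to a mixed norm of $(a_{ij})$. Prochno and Riemer proved such an equivalence for iid $q$-stable and $p$-stable variables, $1<p<q<2$. Apart from two degenerate cases, it holds if and only if the concavity index of the outer norm is strictly smaller than the convexity index of the inner norm. Our upper bound has an optimal constant, attained by Fr\'echet variables, and the result extends to any number of factors and to $\ell_r$-norms, $r>1$, in place of the maximum. For the maximum and iid sequences we also compute the best constant for $n\times m$ matrices up to an absolute factor, for every pair of integrable distributions and all $n,m$.
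\end{abstract}

\section{Introduction and Notation}

Let $\xi=(\xi_i)_{i\geq1}$ and $\eta=(\eta_j)_{j\geq1}$ be sequences of nonzero integrable random variables, with $\xi$ independent of $\eta$. Taking absolute values and rescaling the coefficients, we may and do assume that all terms are nonnegative and have mean $1$. All vectors and matrices below are finitely supported. For a single iid sequence, Gordon, Litvak, Sch\"utt and Werner \cite{GLSW1,GLSW2} proved the following.

\begin{satz}\label{thm:glsw}
If the $\xi_i$ are iid and $M_\xi(s)=\Ex(s\xi_1-1)_+$, then
$$\Ex\max_i\abs{x_i\xi_i}\sim\norm{x}_{M_\xi}=\inf\Big\{t>0:\ \sum_iM_\xi(|x_i|/t)\leq1\Big\}.$$
\end{satz}

Thus an iid sequence generates an Orlicz norm. An arbitrary sequence generates the norm $\norm{x}_\xi=\Ex\max_i|x_i\xi_i|$, and we ask when
\begin{equation}\label{eq:question}
\Ex\max_{i,j}\abs{a_{ij}\xi_i\eta_j}\sim\norm{\big(\norm{(a_{ij})_i}_\xi\big)_j}_\eta
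\end{equation}
holds with constants independent of the matrix and its size. Matrices with one row or one column show that, up to equivalence, no other mixed norm with this order of the indices can appear on the right. The main theorem of Prochno and Riemer \cite{PR} is (\ref{eq:question}) for iid $q$-stable $\xi_i$ and iid $p$-stable $\eta_j$ with $1<p<q<2$, where the right-hand side is equivalent to the $\ell_p(\ell_q)$-norm. They also treat Gaussian and certain log-gamma variables.

Later work on such estimates was motivated by embeddings of matrix spaces into $L_1$; see Prochno and Sch\"utt \cite{PS}. Alonso-Guti\'errez, Passenbrunner and Prochno \cite{APP} obtained the norm of $\ell_p(\ell_M)$ from products of iid sequences, under integral conditions on $M$. The closest result to ours is due to Schechtman \cite{Sch}. He showed that the tensor product of two unconditional basic sequences in $L_1$ carries the mixed norm if the outer one is $p$-concave and the inner one is $q$-convex for some $p<q\leq 2$. This is (\ref{eq:question}) with the $\ell_2$-norm in place of the maximum. Using blocks that span $\ell_p^n$, he also noted that the mixed norm does not embed into $L_1$ at all if the indices are strictly in the opposite order. These two statements leave out the case of equal indices. For variables that are all independent there are also general two-sided estimates, in terms of truncations \cite{KN} or of an infimum over decompositions \cite{Rz}. They do not say when the answer reduces to a mixed norm.

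In the second section we give a complete answer for arbitrary sequences. With the indices $\alpha$ and $\beta$ defined below, (\ref{eq:question}) holds if and only if
$$\beta(\eta)<\alpha(\xi),\qquad\text{or}\quad\norm{\cdot}_\eta\sim\norm{\cdot}_1,\qquad\text{or}\quad\norm{\cdot}_\xi\sim\norm{\cdot}_\infty .$$
So the estimate fails at equal indices in all but two degenerate cases. We also obtain an optimal constant, and we treat all $\ell_r$-norms with $1<r\leq\infty$ and any number of factors. In the third section we turn the criterion into an explicit test for iid sequences. For regularly varying tails of indices $-q$ and $-p$, it reduces to $p<q$, whatever the slowly varying factors are. The fourth section measures how far (\ref{eq:question}) is from being true for $n\times m$ matrices. For any two iid sequences we determine the best constant up to an absolute factor, with no assumption on the indices.

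We use the terminology of \cite{LT}. A \emph{lattice norm} is a norm which is monotone in the absolute values of the coordinates. It is \emph{$q$-convex} with constant $A$, respectively \emph{$p$-concave} with constant $B$, if
$$\Big\|\Big(\sum_k|x_k|^q\Big)^{1/q}\Big\|\leq A\Big(\sum_k\norm{x_k}^q\Big)^{1/q},\qquad
\Big(\sum_k\norm{x_k}^p\Big)^{1/p}\leq B\Big\|\Big(\sum_k|x_k|^p\Big)^{1/p}\Big\|$$
for all finite families of vectors, with the usual meaning for the exponent $\infty$. If this is only required for disjointly supported vectors, we speak of an \emph{upper $q$-estimate} and a \emph{lower $p$-estimate}. The indices of the norm are
$$\alpha=\sup\{q:\text{it is $q$-convex}\},\qquad\beta=\inf\{p:\text{it is $p$-concave}\}.$$
Upper and lower estimates lead to the same two numbers \cite[Theorem 1.f.7]{LT}. We write $\alpha(\xi),\beta(\xi)$ for the indices of $\norm{\cdot}_\xi$, and say that $\xi$ \emph{generates} $\ell_s$ if $\norm{\cdot}_\xi\sim\norm{\cdot}_s$. The constants in $\sim$ and $\lesssim$ may depend on the distributions, but never on the coefficients or the dimensions.

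\section{Estimates for $\Ex\norm{(a_{ij}\xi_i\eta_j)_{i,j}}_r$}

In this section we fix $1<r\leq\infty$ and put, more generally, $\norm{x}_\xi=\Ex\norm{(x_i\xi_i)_i}_r$. The maximum is the case $r=\infty$. By the triangle inequality, $\norm{x}_r\leq\norm{x}_\xi\leq\norm{x}_1$ and $\norm{\cdot}_\xi$ is $r$-concave with constant $1$. In particular $1\leq\alpha(\xi)\leq\beta(\xi)\leq r$. Convexity and concavity of a sequence refer to its norm.

Let $a_j=(a_{ij})_i$ be the columns of a matrix and let $Z_j=\norm{(a_{ij}\xi_i)_i}_r$. Jensen's inequality gives
\begin{equation}\label{eq:lower}
\Ex\norm{(a_{ij}\xi_i\eta_j)_{i,j}}_r=\Ex\norm{(Z_j)_j}_\eta\geq\norm{(\norm{a_j}_\xi)_j}_\eta .
\end{equation}
Hence we have to study the smallest constant $K(\xi,\eta)\in[1,\infty]$ such that, for all matrices,
\begin{equation}\label{eq:K}
\Ex\norm{(a_{ij}\xi_i\eta_j)_{i,j}}_r\leq K(\xi,\eta)\norm{(\norm{a_j}_\xi)_j}_\eta .
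\end{equation}
We bound it from both sides by comparison with sequences $\theta^{(s)}$, $1\leq s\leq r$, for which $\norm{x}_{\theta^{(s)}}=\norm{x}_s$ holds exactly. Put $\theta^{(1)}_i=2^i1_{\Omega_i}$, where the $\Omega_i$ are disjoint events of probability $2^{-i}$, and put $\theta^{(r)}_i=1$. For $1<s<r$ let the $\theta^{(s)}_i$ be independent copies of $S/\Ex S$, where $S>0$ satisfies
$$\Pv(S\leq t)=e^{-t^{-s}}\quad\text{if }r=\infty,\qquad\qquad\Ex e^{-tS^r}=e^{-t^{s/r}}\quad\text{if }r<\infty .$$
So $S$ is a Fr\'echet variable or a power of a positive stable variable. Multiplying distribution functions or Laplace transforms, we see that for $1<s\leq r$
\begin{equation}\label{eq:stable}
\big\|(x_i\theta_i^{(s)})_i\big\|_r\ \text{ has the same distribution as }\ \norm{x}_s\theta^{(s)}_1 .
\end{equation}
For $1\leq p<\infty$ and $1<q\leq r$ let $\kappa(p,q)=(\Ex(\theta_1^{(q)})^p)^{1/p}$. The classical moment formulas for these laws give $\kappa(p,q)=\infty$ if $q<r$ and $p\geq q$, and
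$$\kappa(p,q)=\frac{\Gamma(1-1/r)}{\Gamma(1-1/q)}\left(\frac{\Gamma(1-p/q)}{\Gamma(1-p/r)}\right)^{1/p}\qquad\text{if }p<q .$$
We call $(p,q)$ \emph{admissible} if $1\leq p<q\leq r$ or $p=q\in\{1,r\}$, and we set $\kappa(1,1)=\kappa(r,r)=1$.

\begin{satz}\label{thm:main}
Let $1<r\leq\infty$, and let $\xi$ and $\eta$ be two independent infinite sequences of nonnegative random variables with mean $1$. Then $K(\xi,\eta)<\infty$ if and only if at least one of the following holds:
\begin{enumerate}[(i)]
\item $\beta(\eta)<\alpha(\xi)$;
\item $\eta$ generates $\ell_1$;
\item $\xi$ generates $\ell_r$.
\end{enumerate}
More precisely, if $(p,q)$ is admissible, $\xi$ is $q$-convex with constant $A$ and $\eta$ is $p$-concave with constant $B$, then
\begin{equation}\label{eq:Kup}
K(\xi,\eta)\leq AB\,\kappa(p,q).
\end{equation}
If $\alpha(\xi)>1$ and $\beta(\eta)<r$, then
\begin{equation}\label{eq:Klow}
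K(\xi,\eta)\geq\kappa\big(\beta(\eta),\alpha(\xi)\big).
\end{equation}
\end{satz}

For $p<q$, $\xi=\theta^{(q)}$ and $\eta=\theta^{(p)}$ the two bounds coincide, so $\kappa$ is optimal in both. For the maximum its value is $\Gamma(1-p/q)^{1/p}/\Gamma(1-1/q)$.

We need some preparation. The first observation is Fubini's theorem. For $r=\infty$ it underlies the multiplication of D-norms in \cite{Falk}.

\begin{bem}
If $X,Y$ are independent, nonnegative and integrable random vectors in $\R^n$, then for all $c\in\R^n$
\begin{equation}\label{eq:exchange}
\Ex\norm{(c_kY_k)_k}_X=\Ex\norm{(c_kX_kY_k)_k}_r=\Ex\norm{(c_kX_k)_k}_Y .
\end{equation}
\end{bem}

The second is a standard separation argument from factorization theory, cf.\ \cite{Mau}.

\begin{bem}\label{obs:weights}
Let $\norm{\cdot}_G$ be a lattice norm on $\R^m$ which is $p$-concave with constant $B$, and let $b\in(0,\infty)^m$. Then there are $w_j\geq0$ such that
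$$\norm{x}_G\leq\norm{(w_jx_j)_j}_p\quad\text{for all }x,\qquad\qquad\norm{(w_jb_j)_j}_p\leq B\norm{b}_G .$$
\end{bem}

\begin{proof}
For $p=\infty$ take $w_j=\norm{b}_G/b_j$. For $p<\infty$ and $y\in[0,\infty)^m$, let $\psi(y)$ be the supremum of $\sum_k\|y_k^{1/p}\|_G^p$ over all finite decompositions $y=\sum_ky_k$ into nonnegative vectors. Then
$$\|y^{1/p}\|_G^p\leq\psi(y)\leq B^p\|y^{1/p}\|_G^p .$$
The function $\psi$ is superadditive and positively homogeneous, hence concave. By homogeneity, a supergradient at the interior point $b^p$ is a linear form $\ell$ with $\ell\geq\psi$ and $\ell(b^p)=\psi(b^p)$. Its coefficients are nonnegative, and we call them $w_j^p$.
\end{proof}

\begin{lem}\label{lem:upper}
Let $(p,q)$ be admissible, let $\xi$ be $q$-convex with constant $A$, and let $\norm{\cdot}_G$ be as in Observation \ref{obs:weights}. Then the variables $Z_j=\norm{(a_{ij}\xi_i)_i}_r$ satisfy
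$$\Ex\norm{(Z_j)_j}_G\leq AB\,\kappa(p,q)\norm{(\norm{a_j}_\xi)_j}_G .$$
\end{lem}

\begin{proof}
After deleting zero columns, we apply Observation \ref{obs:weights} to $b_j=\norm{a_j}_\xi$. Let $\xi$, $\theta^{(p)}$ and $\theta^{(q)}$ be independent. Then
\begin{align*}
\Ex\norm{(Z_j)_j}_G&\leq\Ex\norm{(w_jZ_j)_j}_p=\Ex\big\|(w_j\theta^{(p)}_jZ_j)_j\big\|_r
=\Ex\Big\|\Big(\sum_j\big|w_j\theta_j^{(p)}a_j\big|^r\Big)^{1/r}\Big\|_\xi\\
&\leq A\,\Ex\big\|(w_jb_j\theta_j^{(p)})_j\big\|_q=A\,\Ex\big\|(w_jb_j\theta_j^{(q)})_j\big\|_p\leq A\,\kappa(p,q)\norm{(w_jb_j)_j}_p .
\end{align*}
In the second line we used $q\leq r$ and $q$-convexity, then (\ref{eq:exchange}), and finally Jensen's inequality. For $p=q\in\{1,r\}$ the last step is an equality. It remains to recall that $\norm{(w_jb_j)_j}_p\leq B\norm{b}_G$.
\end{proof}

For the converse we pass to blocks, as in \cite[Remark 2]{Sch}. We use Krivine's theorem \cite{Kri} in the following form; see \cite{Schep} for both indices.

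\begin{satz}\label{thm:krivine}
Let $s$ be one of the indices $\alpha,\beta$ of a lattice norm on the space of all finitely supported sequences. For every $n$ and $\varepsilon>0$ there are disjointly supported vectors $u_1,\dots,u_n\geq0$ such that $\norm{c}_s\leq\norm{\sum_kc_ku_k}\leq(1+\varepsilon)\norm{c}_s$ for all $c\in\R^n$.
\end{satz}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\underline{Upper bound.} Lemma \ref{lem:upper} and the equality in (\ref{eq:lower}) give (\ref{eq:Kup}). Under (i) we apply it with $\beta(\eta)<p<q<\alpha(\xi)$, under (ii) with $p=q=1$, and under (iii) with $p=q=r$.

\medskip\noindent
\underline{Lower bound.} Assume that $K=K(\xi,\eta)<\infty$. Let $(u_k)_{k\leq n}$ and $(v_k)_{k\leq n}$ be two families of nonnegative vectors, each with disjoint supports. Put
$$X_k=\norm{(u_k(i)\xi_i)_i}_r,\qquad Y_k=\norm{(v_k(j)\eta_j)_j}_r .$$
Then $X$ and $Y$ are independent, $\norm{c}_X=\norm{\sum_kc_ku_k}_\xi$ and $\norm{c}_Y=\norm{\sum_kc_kv_k}_\eta$. For the matrix $a_{ij}=\sum_kc_ku_k(i)v_k(j)$, inequality (\ref{eq:K}) reads
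\begin{equation}\label{eq:blocks}
\Ex\norm{(c_kX_kY_k)_k}_r\leq K\norm{(c_k\norm{u_k}_\xi)_k}_Y .
\end{equation}

\noindent\underline{Case 1:} $\alpha(\xi)=1$. Choose the $u_k$ by Theorem \ref{thm:krivine} with $s=1$, and let the $v_k$ be the first $n$ unit vectors. By (\ref{eq:exchange}) and (\ref{eq:blocks}),
$$\norm{c}_1=\Ex\norm{(c_k\eta_k)_k}_1\leq\Ex\norm{(c_k\eta_k)_k}_X\leq(1+\varepsilon)K\norm{c}_\eta .$$
Hence (ii) holds.

\medskip\noindent\underline{Case 2:} $\beta(\eta)=r$. Choose the $v_k$ by Theorem \ref{thm:krivine} with $s=r$, and let the $u_k$ be the first $n$ unit vectors. Then
$$\norm{c}_\xi=\Ex\norm{(c_k\xi_k)_k}_r\leq\Ex\norm{(c_k\xi_k)_k}_Y\leq(1+\varepsilon)K\norm{c}_r .$$
Hence (iii) holds.

\medskip\noindent\underline{Case 3:} $q=\alpha(\xi)>1$ and $p=\beta(\eta)<r$. Choose the $u_k$ with $s=q$ and the $v_k$ with $s=p$, and let all $c_k=1$. We know nothing about the distributions of $X$ and $Y$, but two applications of (\ref{eq:exchange}) remove both:
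$$\Ex\norm{(X_kY_k)_k}_r=\Ex\norm{Y}_X\geq\Ex\norm{Y}_q=\Ex\big\|(\theta^{(q)}_k)_{k\leq n}\big\|_Y\geq\Ex\big\|(\theta^{(q)}_k)_{k\leq n}\big\|_p .$$
The right-hand side of (\ref{eq:blocks}) is at most $(1+\varepsilon)^2Kn^{1/p}$. Letting $\varepsilon\to0$, we get
$$K\geq\Ex\Big(\frac1n\sum_{k=1}^n(\theta_k^{(q)})^p\Big)^{1/p}\qquad\text{for all }n.$$
The strong law of large numbers and Fatou's lemma give (\ref{eq:Klow}). If we had $q\leq p$, then $q<r$ and $\kappa(p,q)=\infty$. Hence (i) holds.
\end{proof}

For $r=2$, Khintchine's inequality shows that Theorem \ref{thm:main} decides exactly when the tensor product of two infinite unconditional basic sequences in $L_1$ carries the mixed norm. It does not address the question in \cite{Sch} whether some other embedding into $L_1$ exists at equal indices.

We now consider $d$ factors. For sequences $\xi^1,\dots,\xi^d$ and an array $a=(a_{i_1\dots i_k})$, let $\norm{a}_{G_k}$ be the mixed norm obtained by applying $\norm{\cdot}_{\xi^k}$ in the index $i_k$, then $\norm{\cdot}_{\xi^{k-1}}$ in the index $i_{k-1}$, and so on.

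\begin{satz}\label{thm:d}
Let $1<r\leq\infty$, and let $\xi^1,\dots,\xi^d$ be independent infinite sequences of nonnegative random variables with mean $1$. There is a constant $C$ such that, for all arrays $a$,
\begin{equation}\label{eq:d}
\norm{a}_{G_d}\leq\Ex\norm{(a_{i_1\dots i_d}\,\xi^1_{i_1}\cdots\xi^d_{i_d})_{i_1,\dots,i_d}}_r\leq C\norm{a}_{G_d}
\end{equation}
if and only if each pair $(\xi,\eta)=(\xi^{k+1},\xi^k)$, $k<d$, satisfies one of (i)--(iii). If $\xi^k=\theta^{(p_k)}$ with $1<p_1<\dots<p_d\leq r$, then the best constant is $C=\prod_{k<d}\kappa(p_k,p_{k+1})$.
\end{satz}

\begin{proof}
Necessity follows from Theorem \ref{thm:main} by fixing all indices except $i_k$ and $i_{k+1}$.

For sufficiency, choose admissible pairs $(p_k,q_k)$, $k<d$, such that $\xi^k$ is $p_k$-concave with constant $B_k$ and $\xi^{k+1}$ is $q_k$-convex with constant $A_k$. For $k\leq d-2$ we have
$$p_k\leq q_k\leq\alpha(\xi^{k+1})\leq\beta(\xi^{k+1})\leq p_{k+1}.$$
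Concavity constants do not increase with the exponent \cite[Proposition 1.d.5]{LT}. Applying concavity in each index, we find that $G_k$ is $p_k$-concave with constant $B_1\cdots B_k$. Put
$$Z^k_{i_1\dots i_k}=\big\|(a_{i_1\dots i_d}\,\xi^{k+1}_{i_{k+1}}\cdots\xi^d_{i_d})_{i_{k+1},\dots,i_d}\big\|_r,\qquad Z^d=|a| .$$
The middle term of (\ref{eq:d}) is $\Ex\|Z^1\|_{G_1}$. Conditionally on $\xi^{k+2},\dots,\xi^d$, we apply Jensen's inequality and Lemma \ref{lem:upper} to $\xi^{k+1}$ and obtain
$$\Ex\|Z^{k+1}\|_{G_{k+1}}\leq\Ex\|Z^k\|_{G_k}\leq A_kB_1\cdots B_k\,\kappa(p_k,q_k)\,\Ex\|Z^{k+1}\|_{G_{k+1}} .$$
This proves (\ref{eq:d}). For $\xi^k=\theta^{(p_k)}$ we can take $q_k=p_{k+1}$ and $A_k=B_k=1$, which gives the stated constant.

To see that it is optimal, put $Z(a)=\|(a_{i_k\dots i_d}\xi^k_{i_k}\cdots\xi^d_{i_d})\|_r$ for an array in the indices $i_k,\dots,i_d$. For $1\leq s<p_k$ let $C_k(s)$ be the supremum of $(\Ex Z(a)^s)^{1/s}$ over such arrays of mixed norm $1$. By (\ref{eq:stable}), $C_d(s)=\kappa(s,p_d)$. Given a normalized array $a$ in $i_{k+1},\dots,i_d$, form an array $a'$ whose slices $i_k=1,\dots,n$ are translates of $a$ that use disjoint sets of values in each index. Its mixed norm is $n^{1/p_k}$. By (\ref{eq:stable}), $Z(a')$ is distributed as $\theta_1^{(p_k)}(\sum_{j\leq n}Z_j^{p_k})^{1/p_k}$, where the $Z_j$ are copies of $Z(a)$ and all these variables are independent. The law of large numbers and Fatou's lemma give
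$$C_k(s)\geq\kappa(s,p_k)\,C_{k+1}(p_k).$$
Since $\kappa(1,p_1)=1$, we conclude that $C_1(1)\geq\prod_{k<d}\kappa(p_k,p_{k+1})$.
\end{proof}

\section{Maxima of iid sequences}

From now on $r=\infty$. For iid sequences, Theorem \ref{thm:main} can be expressed through the numbers
$$\mu_n(\xi)=\Ex\max_{i\leq n}\xi_i .$$
We first record a form of Theorem \ref{thm:glsw} that we will also need in the next section. Part (b) is the threshold argument of Samuel-Cahn \cite{SC}.

\begin{bem}\label{obs:threshold}
Let $W_1,\dots,W_n\geq0$ be integrable.
\begin{enumerate}[(a)]
\item For all $t\geq0$ we have $\Ex\max_iW_i\leq t+\sum_i\Ex(W_i-t)_+$.
\item If the $W_i$ are independent and $\Ex\max_iW_i\leq t$, then $\sum_i\Ex(W_i-t)_+\leq t$.
\end{enumerate}
In particular, $\norm{x}_{M_\xi}\leq\norm{x}_\xi\leq2\norm{x}_{M_\xi}$ for every iid sequence $\xi$.
\end{bem}

\begin{proof}
The inequality in (a) holds pointwise. In (b), the probability $\pi=\Pv(\max_iW_i\leq t)$ is positive. Splitting according to the first index with $W_i>t$, we get
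$$t\geq\Ex\max_iW_i\geq t(1-\pi)+\pi\sum_i\Ex(W_i-t)_+ .\qedhere$$
\end{proof}

\begin{satz}\label{thm:iid}
Let $\xi$ and $\eta$ be independent iid sequences of nonnegative random variables with mean $1$. Then (\ref{eq:question}) holds if and only if $\xi_1$ is bounded or there is an integer $k\geq2$ such that
\begin{equation}\label{eq:test}
\sup_{n\geq1}\frac{\mu_{kn}(\xi)}{\mu_n(\xi)}<\inf_{n\geq1}\frac{\mu_{kn}(\eta)}{\mu_n(\eta)} .
\end{equation}
\end{satz}

\begin{proof}
The sequence $\xi$ generates $\ell_\infty$ if and only if $\xi_1$ is bounded. By Observation \ref{obs:threshold}(a), $\mu_n(\eta)/n\to0$, so $\eta$ does not generate $\ell_1$. It remains to show that $\beta(\eta)<\alpha(\xi)$ is equivalent to (\ref{eq:test}) for some $k$. Denote the two sides of (\ref{eq:test}) by $U(k)$ and $L(k)$. Both lie in $[1,k]$.

If $\beta(\eta)<p<q<\alpha(\xi)$, then the upper and lower estimates for $k$ disjoint indicator vectors give $U(k)\lesssim k^{1/q}$ and $L(k)\gtrsim k^{1/p}$. So (\ref{eq:test}) holds for large $k$.

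Conversely, assume (\ref{eq:test}), and choose $1<p<q<\infty$ with $U(k)\leq k^{1/q}$ and $k^{1/p}\leq L(k)$. For $t\geq1$ put $\varphi_\xi(t)=1/M_\xi^{-1}(1/t)$. This function increases, and $\varphi_\xi(2t)\leq2\varphi_\xi(t)$ by convexity. Hence $\varphi_\xi(t)\sim\mu_{\lceil t\rceil}(\xi)$ by Observation \ref{obs:threshold}, and likewise for $\eta$. Iterating the bounds on $U(k)$ and $L(k)$, we find $C$ such that
$$\varphi_\xi(ht)\leq Ch^{1/q}\varphi_\xi(t),\qquad\varphi_\eta(ht)\geq C^{-1}h^{1/p}\varphi_\eta(t)\qquad(h,t\geq1).$$
For $0<\lambda\leq1$ we take $h=\lambda^{-q}$ and $h=\lambda^{-p}$, respectively, and obtain
$$M_\xi(\lambda u/C)\leq\lambda^qM_\xi(u)\ \text{ if }M_\xi(u)\leq1,\qquad M_\eta(C\lambda u)\geq\lambda^pM_\eta(u)\ \text{ if }M_\eta(u)\leq1 .$$
Both inequalities are trivial where the function on the right vanishes. Let $y_j$ be disjointly supported nonzero vectors with $\lambda_j=\norm{y_j}_{M_\xi}$ and $\sum_j\lambda_j^q=1$. Then
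$$\sum_{j}\sum_iM_\xi(|y_j(i)|/C)\leq\sum_j\lambda_j^q\sum_iM_\xi(|y_j(i)|/\lambda_j)=1 .$$
Thus $\xi$ satisfies an upper $q$-estimate. In the same way the second inequality gives a lower $p$-estimate for $\eta$. Therefore $\beta(\eta)\leq p<q\leq\alpha(\xi)$.
\end{proof}

\begin{cor}
Let $\xi,\eta$ be as in Theorem \ref{thm:iid}. Suppose that $\Pv(\xi_1>t)$ and $\Pv(\eta_1>t)$ are regularly varying at infinity with indices $-q$ and $-p$, where $1\leq p,q<\infty$. Then (\ref{eq:question}) holds if and only if $p<q$.
\end{cor}

\begin{proof}
We use standard facts on regular variation \cite[Section 1.5]{BGT}. By Karamata's theorem, $M_\xi(s)=s\int_{1/s}^\infty\Pv(\xi_1>u)\,du$ is regularly varying at $0$ with index $q$. Hence $\varphi_\xi$ is regularly varying with index $1/q$, and $\varphi_\eta$ with index $1/p$. Potter's bounds give $U(k)\lesssim k^{1/q+\varepsilon}$ and $L(k)\gtrsim k^{1/p-\varepsilon}$ for each fixed $\varepsilon>0$. So (\ref{eq:test}) holds for large $k$ if $p<q$. On the other hand, $\mu_{k^j}(\xi)\leq U(k)^j$ and $\mu_{k^j}(\eta)\geq L(k)^j$. Letting $j\to\infty$ gives $U(k)\geq k^{1/q}$ and $L(k)\leq k^{1/p}$. So (\ref{eq:test}) fails if $p\geq q$, and $\xi_1$ is unbounded.
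\end{proof}

For Gaussian $\xi$ we have $\mu_n(\xi)\sim\sqrt{\ln(n+1)}$, hence $U(k)\lesssim\sqrt{\ln(k+1)}$. Since $L(k^j)\geq L(k)^j$, Theorem \ref{thm:iid} shows that the Gaussian estimate of \cite{PR} extends to exactly those iid sequences $\eta$ for which $L(k)>1$ for some $k$.

\section{Estimates for $n\times m$ matrices}

We keep $r=\infty$. Let $K_{n,m}(\xi,\eta)$ be the best constant in (\ref{eq:K}) for matrices with $i\leq n$ and $j\leq m$. Our use of Krivine's theorem gives no information on its growth. For iid sequences we now compute it by a different argument. It is equivalent to the constant in a one-dimensional reverse Jensen inequality.

Let $\xi^*$ be the decreasing rearrangement of $\xi_1$ on $(0,1]$. For fixed $n$ and $1\leq h,k\leq n$ put
$$x_h=n\int_{(h-1)/n}^{h/n}\xi^*(u)\,du,\qquad\bar x_k=\frac1k\sum_{h=1}^kx_h .$$
Let $R_{n,m}(\xi,\eta)$ be the smallest $R>0$ such that
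\begin{equation}\label{eq:R}
\frac1k\sum_{h=1}^kM_\eta\Big(\frac{s\,x_h}{R\,\bar x_k}\Big)\leq M_\eta(s)\qquad\text{whenever }1\leq k\leq n\text{ and }\frac1m\leq M_\eta(s)\leq1 .
\end{equation}
Taking $k=1$ shows that $R_{n,m}\geq1$, and $x_h\leq k\bar x_k$ shows that $R_{n,m}\leq n$.

\begin{satz}\label{thm:finite}
Let $\xi$ and $\eta$ be independent iid sequences of nonnegative random variables with mean $1$. Then, for all $n$ and $m$,
$$\frac1{24}R_{n,m}(\xi,\eta)\leq K_{n,m}(\xi,\eta)\leq42\,R_{n,m}(\xi,\eta).$$
\end{satz}

\begin{proof}
Write $K=K_{n,m}$, $R=R_{n,m}$ and $M=M_\eta$. Let $H_1,\dots,H_n$ be uniform on $\{1,\dots,n\}$, independent of each other and of $\eta$, and put $\zeta_i=x_{H_i}$. For $c,t\geq0$,
$$\Ex(c\xi_1-t)_+=\max_{0\leq v\leq1}\Big(c\int_0^v\xi^*(u)\,du-tv\Big),$$
and $\Ex(c\zeta_1-t)_+$ is the same maximum over the multiples $v$ of $1/n$. Rounding $v$ up, we get
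$$\Ex(c\zeta_1-t)_+\leq\Ex(c\xi_1-t)_+\leq\Ex(c\zeta_1-t)_++t/n .$$
We combine this with Observation \ref{obs:threshold}, using part (a) with $t=\norm{y}_{M_\zeta}$. For $y\in\R^n$ this gives
\begin{equation}\label{eq:discrete}
\norm{y}_{M_\zeta}\leq\norm{y}_\xi\leq3\norm{y}_{M_\zeta}\leq3\norm{y}_\zeta .
\end{equation}

\noindent\underline{Upper bound.} We claim that for $y\in[0,\infty)^n$ with $\norm{y}_{M_\zeta}\leq1$, and for $1/m\leq M(s)\leq1$,
\begin{equation}\label{eq:column}
\Ex M\Big(\frac{s}{2R}\max_{i\leq n}y_i\zeta_i\Big)\leq3M(s).
\end{equation}
Let $k_i$ be the least $k$ with $y_i\bar x_k\leq2$. It exists, since $y_i\bar x_n=\Ex y_i\zeta_i\leq1+\Ex(y_i\zeta_i-1)_+\leq2$. By minimality,
$$\Ex(y_i\zeta_i-1)_+\geq\frac1n\sum_{h<k_i}(y_ix_h-1)\geq\frac{k_i-1}{n}.$$
Summing over $i\leq n$ gives $\sum_ik_i/n\leq2$. If $H_i>k_i$, then $y_i\zeta_i\leq y_i\bar x_{k_i}\leq2$. Since $R\geq1$ and $y_i/2\leq1/\bar x_{k_i}$, it follows that
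$$M\Big(\frac{s}{2R}\max_iy_i\zeta_i\Big)\leq M(s)+\sum_{i=1}^n1_{\{H_i\leq k_i\}}M\Big(\frac{s\,x_{H_i}}{R\,\bar x_{k_i}}\Big).$$
By (\ref{eq:R}), the $i$-th summand has expectation at most $M(s)k_i/n$. This proves (\ref{eq:column}).

Now let $a\geq0$ be an $n\times m$ matrix of mixed norm $1$. Then $\sum_jM(\norm{a_j}_\xi)\leq1$. The numbers $s_j=\max\{\norm{a_j}_\xi,M^{-1}(1/m)\}$ satisfy $1/m\leq M(s_j)\leq1$ and $\sum_jM(s_j)\leq2$. By (\ref{eq:discrete}), we may apply (\ref{eq:column}) with $y=a_j/s_j$ and $s=s_j$. For $Z_j=\max_ia_{ij}\zeta_i$ this yields
$$\sum_j\Ex(\eta_jZ_j-2R)_+=2R\sum_j\Ex M\Big(\frac{Z_j}{2R}\Big)\leq12R .$$
We use (\ref{eq:discrete}) conditionally on $\eta$, and then Observation \ref{obs:threshold}(a), which needs no independence:
$$\Ex\max_{i,j}a_{ij}\xi_i\eta_j\leq3\,\Ex\max_j\eta_jZ_j\leq42R .$$

\noindent\underline{Lower bound.} We would like the column maxima to be independent, but $n$ rows may leave no room for columns with disjoint supports. We obtain independence by choosing the supports at random.

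Let $\sigma$ be a uniform random permutation of $\{1,\dots,n\}$, independent of $\eta$. Each $x_{\sigma(i)}$ is distributed as $\zeta_1$. By Observation \ref{obs:threshold}(a) and (\ref{eq:discrete}),
$$\Ex\max_i|y_i|x_{\sigma(i)}\leq2\norm{y}_{M_\zeta}\leq2\norm{y}_\xi .$$
Conditioning on $\eta$, we get for every $n\times m$ matrix $a\geq0$
\begin{equation}\label{eq:perm}
\Ex\max_{i,j}a_{ij}x_{\sigma(i)}\eta_j\leq2K\norm{(\norm{a_j}_\xi)_j}_\eta .
\end{equation}
Fix $k$ and $s$ as in (\ref{eq:R}). Put $\nu=\lceil n/k\rceil$ and $l=\lceil1/M(s)\rceil\leq m$, so that $\nu k/n$ and $lM(s)$ lie in $[1,2]$. Observation \ref{obs:threshold}(a) with $t=\xi^*(k/n)$ and with $t=1/s$ gives
$$\mu_\nu(\xi)\leq\xi^*(k/n)+\frac{\nu k}{n}\big(\bar x_k-\xi^*(k/n)\big)\leq2\bar x_k,\qquad\mu_l(\eta)\leq\frac{1+lM(s)}{s}\leq\frac3s .$$
Let $I_{j1},\dots,I_{j\nu}$, $j\leq l$, be uniform on $\{1,\dots,n\}$, independent of each other and of $\sigma,\eta$. Let $a_j$ be the indicator vector of $\{I_{j1},\dots,I_{j\nu}\}$ for $j\leq l$, and let $a_j=0$ for $j>l$. Every such matrix has mixed norm at most $\mu_\nu(\xi)\mu_l(\eta)\leq6\bar x_k/s$. Put $J_j=\min_{h\leq\nu}\sigma(I_{jh})$. Averaging (\ref{eq:perm}) over the matrices, we obtain
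$$\Ex\max_{j\leq l}\eta_jx_{J_j}\leq t_0:=12K\bar x_k/s .$$
For every fixed $\sigma$ the variables $\sigma(I_{jh})$ are independent and uniform. Hence the $J_j$ are iid, and they are independent of $\eta$. Observation \ref{obs:threshold}(b) now gives $l\,\Ex M(x_{J_1}/t_0)\leq1$. For $h\leq k$,
$$\Pv(J_1\leq h)=1-(1-h/n)^\nu\geq1-e^{-h/k}\geq\frac{h}{2k}.$$
Since $M$ is convex and $M(x_h/t_0)$ decreases in $h$, summation by parts yields
$$\frac1k\sum_{h=1}^kM\Big(\frac{x_h}{2t_0}\Big)\leq\frac1{2k}\sum_{h=1}^kM\Big(\frac{x_h}{t_0}\Big)\leq\Ex M\Big(\frac{x_{J_1}}{t_0}\Big)\leq\frac1l\leq M(s).$$
This is (\ref{eq:R}) with $24K$ in place of $R$.
\end{proof}

With dependence inside the sequences, there is still an upper bound for either order of the exponents. The choice of $W$ in its proof is taken from Pisier's factorization through weak $L_q$ \cite{Pis}.

\begin{satz}\label{thm:worst}
Let $1<p,q<\infty$, and let $\xi$ and $\eta$ be two independent sequences of nonnegative random variables with mean $1$. Suppose that $\xi$ satisfies an upper $q$-estimate with constant $A$ and that $\eta$ is $p$-concave with constant $B$. Then, with $N=\min\{n,m\}$,
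$$K_{n,m}(\xi,\eta)\leq5AB\Big(1+\int_1^{N^{1/q}}u^{p-q-1}\,du\Big)^{1/p}.$$
\end{satz}

\begin{proof}
Write the right-hand side as $5AB\rho$, and put $D=N^{1/q}$. Let $a\geq0$ be a matrix with $n$ rows and at most $m$ columns, all nonzero. Put $b_j=\norm{a_j}_\xi$ and $X_j=b_j^{-1}\max_ia_{ij}\xi_i$, so that $\Ex X_j=1$.

Let $A_0\in[1,A]$ be the best constant in the upper $q$-estimate on $\R^n$. A coordinatewise maximum of vectors $|y_k|$ is a sum of disjointly supported vectors dominated by them. Therefore
\begin{equation}\label{eq:maxest}
\big\|\max_k|y_k|\big\|_\xi\leq A_0\Big(\sum_k\norm{y_k}_\xi^q\Big)^{1/q}
\end{equation}
for every finite family in $\R^n$. By compactness there are disjointly supported $v_1,\dots,v_n\geq0$ with $\sum_k\norm{v_k}_\xi^q=1$ for which equality holds. Put $W=\max_{i,k}v_k(i)\xi_i$, so that $\Ex W=A_0$. Adding the vector $a_j/(ub_j)$ to this family, we get from (\ref{eq:maxest}), for $u>0$,
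$$\Ex(X_j-uW)_+=u\big(\Ex\max\{W,X_j/u\}-A_0\big)\leq uA_0\big((1+u^{-q})^{1/q}-1\big)\leq Au^{1-q}.$$
Next let $V=\max_jX_j$. By (\ref{eq:maxest}), $\Ex V\leq Am^{1/q}$. Since $a_{ij}\leq b_j$, we also have $\Ex V\leq\mu_n(\xi)\leq An^{1/q}$. Hence $F=W+V/D$ satisfies $\Ex F\leq2A$ and $X_j\leq DF$. With the convention $X_j^pF^{1-p}=0$ on $\{F=0\}$,
\begin{align*}
\Ex X_j^pF^{1-p}&=p(p-1)\int_0^Du^{p-2}\,\Ex(X_j-uF)_+\,du\\
&\leq p+p(p-1)A\int_1^Du^{p-q-1}\,du\leq p^2A\rho^p .
\end{align*}
Let $w_j$ be the weights of Observation \ref{obs:weights} for $\norm{\cdot}_\eta$ and $b$. H\"older's inequality gives
\begin{align*}
\Ex\max_{i,j}a_{ij}\xi_i\eta_j&\leq\Ex\norm{(w_jb_jX_j)_j}_p\leq(\Ex F)^{1-1/p}\Big(\sum_jw_j^pb_j^p\,\Ex X_j^pF^{1-p}\Big)^{1/p}\\
&\leq2p^{2/p}AB\rho\norm{b}_\eta .
\end{align*}
Finally, $2p^{2/p}\leq2e^{2/e}<5$.
\end{proof}

The last corollary covers stable variables with any two indices in $(1,2)$, and it shows that the order of growth in Theorem \ref{thm:worst} is attained. A logarithm at $p=q$ is known from quadratic forms in stable variables \cite{CRW}, and the power for $p>q$ also occurs in the distortion bound of Kwapie\'n and Sch\"utt \cite{KS}.

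\begin{cor}
Let $\xi,\eta$ be as in Theorem \ref{thm:finite}, with $\Pv(\xi_1>t)\sim t^{-q}$ and $\Pv(\eta_1>t)\sim t^{-p}$ for $t\geq1$, where $1<p,q<\infty$. Then, with $N=\min\{n,m\}$,
$$K_{n,m}(\xi,\eta)\sim\begin{cases}1,&p<q,\\(\ln(N+1))^{1/p},&p=q,\\N^{1/q-1/p},&p>q.\end{cases}$$
\end{cor}

\begin{proof}
By Theorem \ref{thm:glsw}, $\xi$ generates $\ell_q$ and $\eta$ generates $\ell_p$. So Theorem \ref{thm:worst} gives the upper bounds. For the lower bounds, note that $\bar x_N\lesssim(n/N)^{1/q}$, and that $x_h\gtrsim(n/h)^{1/q}$ for $h\leq cn$, where $c\in(0,1)$ depends only on the distribution of $\xi_1$. In (\ref{eq:R}) take $k=N$ and $s=M_\eta^{-1}(1/N)\sim N^{-1/p}$. Then
$$R_{n,m}\geq s\norm{(x_h/\bar x_N)_{h\leq N}}_{M_\eta}\gtrsim N^{1/q-1/p}\Big(\sum_{h\leq cN}h^{-p/q}\Big)^{1/p}.$$
The claim follows from Theorem \ref{thm:finite} and $K_{n,m}\geq1$.
\end{proof}

\begin{thebibliography}{99}

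\bibitem{APP} D. Alonso-Guti\'errez, M. Passenbrunner and J. Prochno, \emph{Probabilistic estimates for tensor products of random vectors}, Proc. Amer. Math. Soc. 144 (2016); arXiv:1404.5423.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{CRW} S. Cambanis, J. Rosi\'nski and W. A. Woyczy\'nski, \emph{Convergence of quadratic forms in $p$-stable random variables and $\theta_p$-radonifying operators}, Ann. Probab. 13 (1985), 885--897.

\bibitem{Falk} M. Falk, \emph{On idempotent D-norms}, arXiv:1303.1284.

\bibitem{GLSW1} Y. Gordon, A. Litvak, C. Sch\"utt and E. Werner, \emph{Orlicz norms of sequences of random variables}, Ann. Probab. 30 (2002), 1833--1853.

\bibitem{GLSW2} Y. Gordon, A. Litvak, C. Sch\"utt and E. Werner, \emph{Uniform estimates for order statistics and Orlicz functions}, Positivity 16 (2012), 1--28.

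\bibitem{KN} M. J. Klass and K. Nowicki, \emph{Order of magnitude bounds for expectations of $\Delta_2$-functions of nonnegative random bilinear forms and generalized $U$-statistics}, Ann. Probab. 25 (1997), 1471--1501.

\bibitem{Kri} J.-L. Krivine, \emph{Sous-espaces de dimension finie des espaces de Banach r\'eticul\'es}, Ann. of Math. 104 (1976), 1--29.

\bibitem{KS} S. Kwapie\'n and C. Sch\"utt, \emph{Some combinatorial and probabilistic inequalities and their application to Banach space theory II}, Studia Math. 95 (1989), 141--154.

\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces II: Function Spaces}, Springer, 1979.

\bibitem{Mau} B. Maurey, \emph{Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$}, Ast\'erisque 11 (1974).

\bibitem{Pis} G. Pisier, \emph{Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations}, Math. Ann. 276 (1986), 105--136.

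\bibitem{PR} J. Prochno and S. Riemer, \emph{On the maximum of random variables on product spaces}, arXiv preprint, March 2012.

\bibitem{PS} J. Prochno and C. Sch\"utt, \emph{Combinatorial inequalities and subspaces of $L_1$}, Studia Math. 211 (2012), 21--39.

\bibitem{Rz} M. Rzeszut, \emph{Weighted and multivariate Johnson--Schechtman inequalities with application to interpolation theory}, arXiv:1906.01448.

\bibitem{SC} E. Samuel-Cahn, \emph{Comparison of threshold stop rules and maximum for independent nonnegative random variables}, Ann. Probab. 12 (1984), 1213--1216.

\bibitem{Sch} G. Schechtman, \emph{Matrix subspaces of $L_1$}, Studia Math. 215 (2013); arXiv:1303.4590.

\bibitem{Schep} A. R. Schep, \emph{Krivine's theorem and the indices of a Banach lattice}, Acta Appl. Math. 27 (1992), 111--121.

\end{thebibliography}

\end{document}
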